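\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\CC}{\mathbb C}
\newcommand{\C}{\mathcal C}
\newcommand{\Err}{\mathcal E}
\newcommand{\Lin}{\mathscr L}
\newcommand{\EE}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Square-Root Barrier for Enumerator Bounds on\\ Intrinsic Quantum Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MacWilliams semidefinite program of Kubischta and Teixeira bounds the
dimension of an intrinsic quantum code through quadratic invariants of its
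projector. Invariants of higher degree give a convergent sum-of-squares
hierarchy of stronger bounds. We prove that, for several families of depth-two
codes, this hierarchy needs polynomially many levels to approach the true
density. For permutation-invariant codes of distance two on $n$ qubits, with
the Knill--Laflamme scalars fixed in each program, the threshold is
$\Theta(\sqrt n)$. Below it the hierarchy permits density arbitrarily close to
$1/2$, and above it the hierarchy comes arbitrarily close to the true value
$1/3$. For $\Sp(r)$ acting on $\Sym^n(\CC^{2r})$, with $r\ge3$ fixed, the same
threshold separates density $1/2$ from density at most $1/r$, so the gap is
unbounded in $r$. A barrier persists in the presence of multiplicities. For
$\SU(q)$ with $q\ge3$ and highest weight $n\lambda$, where $\lambda$ is fixed
and regular, the hierarchy stays near density $1/q$ for $\Omega(n^{1/4})$
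levels, although codes have asymptotic density at most $1/(q+1)$. The lower
bounds follow from one lifting theorem. Under a flatness assumption on the
errors, a code that satisfies the Knill--Laflamme conditions up to error
$\varepsilon$ and splits into sufficiently small decoupled blocks yields an
exact solution of the hierarchy at level $\Omega(\varepsilon^{-1/2})$, with
almost the same density.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Overview}

The usual way to prove that a quantum code does not exist is to show that its
weight enumerators cannot exist. The enumerators are quadratic polynomials in
the code projector, and a linear program tests whether their identities and
inequalities are consistent \cite{SL}. Kubischta and Teixeira \cite{KT} carried
this method over to \emph{intrinsic codes} \cite{KTintrinsic}. These are
subspaces of a unitary representation $V$ of a group $G$ that detect entire
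isotypic components of the operator space $\Lin(V)$. When a component has
multiplicity, the enumerators are matrices and the test is a semidefinite
program (SDP). They showed that this program is exact for depth-two codes in
the $\SU(3)$ representation $(2,2)$, and they proposed applying it to larger
families.

We ask how much can be gained by continuing in this direction. The natural
strengthening keeps every polynomial invariant of the projector of degree at
most $2k$ and requires the square of every polynomial of degree at most $k$ to
be nonnegative. We call a solution a \emph{pseudo-code of order $k$}. Order two
already implies all the constraints of \cite{KT}, and for each fixed $V$ a
sufficiently high order gives the exact optimum. The question is how the
required order grows with $V$.

\subsection{Main contribution: lower bounds on the order}

Write $N=\dim V$, and call $K/N$ the \emph{density} of a $K$-dimensional code
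or pseudo-code. All our examples use the error model of \cite[Sec.~IV]{KT}: a
code has depth two if it detects the full adjoint isotypic component of
$\Lin(V)$.

The table summarizes Theorems~\ref{thm:qubit}, \ref{thm:symplectic} and
\ref{thm:regular}. The group and the regular dominant weight $\lambda$ are
fixed, and $n$ is large. Each density is understood up to an arbitrary
$\eta>0$. The constants $c_0,C_0$ may depend on $\eta$, $G$ and $\lambda$, but
not on $n$.
\begin{center}
\begin{tabular}{llcccc}
\toprule
$G$ & $V$ & pseudo-codes of density & exist up to order
 & codes have density at most & certified at order\\
\midrule
$\SU(2)$ & $\Sym^n(\CC^2)$ & $1/2$ & $c_0\sqrt n$ & $1/3$ & $C_0\sqrt n$\\
$\Sp(r)$, $r\ge3$ & $\Sym^n(\CC^{2r})$ & $1/2$ & $c_0\sqrt n$ & $1/r$ & $C_0\sqrt n$\\
$\SU(q)$, $q\ge3$ & $V_{n\lambda}$ & $1/q$ & $c_0n^{1/4}$ & $1/(q+1)$ & not determined\\
$\Sp(r)$, $r\ge3$ & $V_{n\lambda}$ & $1/2$ & $c_0n^{1/4}$ & $1/r$ & not determined\\
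\bottomrule
\end{tabular}
\end{center}
The last two rows lie in the matrix-valued regime. The third contains the
$\SU(3)$ family $(n,n)$, whose member $(2,2)$ is the example of \cite{KT}.

The lower bounds come from Theorem~\ref{thm:lift}, which involves no group.
It starts from a suitable approximate code and cancels each residual
Knill--Laflamme error by mixing in a reserve vector with a small amplitude.
There are too few reserve vectors, so no actual assignment of errors to reserve
vectors exists. We show that the amplitudes can be randomized so that
polynomials of low degree do not detect this shortage. The resulting functional
satisfies all the equations exactly.

\subsection{Relation to prior work}

The closest earlier work is \cite{KT}, together with the multiplicity-free
linear programs of Bumgardner \cite{Bumgardner} and Okada \cite{Okada}. Barg
\cite{Barg} recently applied these enumerators to permutation-invariant codes
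of fixed dimension and growing distance. Here the distance is fixed and the
dimension grows.

Higher-degree invariants of quantum codes were introduced by Rains
\cite{Rains}. Our hierarchy is the moment hierarchy of Lasserre and Parrilo
\cite{Lasserre,Parrilo}, applied to the entries of the projector. Angl\`es
Munn\'e, Nemec and Huber \cite{MNH} gave a complete hierarchy of this kind for
qubit codes and used it to exclude parameters that the linear program allows.
Sarkar \cite{Sarkar} proved a degree-four lower bound for a different existence
problem, that of mutually unbiased bases. We know of no earlier growing lower
bound on the order needed to exclude a quantum code.

Several ingredients have known origins. The reserve vectors are built by the
convexity method of Knill, Laflamme and Viola \cite{KLV}. The functional of
Section~\ref{sec:pigeon} is the standard Sherali--Adams solution of the
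pigeonhole principle \cite{DMR}. It is not positive on squares by itself, and
restoring positivity is the main work. Chebyshev polynomials produce related
square-root degree bounds for knapsack-type problems \cite{KPW}.
Lemma~\ref{lem:sparse} is an elementary statement about bounded independence,
in the spirit of \cite{BHLV}. Section~\ref{sec:regular} uses coherent-state
quantization \cite{Berezin,Simon}.

The bounds on actual codes adapt the inertia argument of Cvetkovi\'c
\cite{Cvetkovic}, whose form for a single error operator appears in \cite{CKZ}.
We prove them here because they are the benchmark against which the hierarchy
is measured.

\subsection{Permutation-invariant qubit codes as a special case}

Depth-two codes in $\Sym^n(\CC^2)$ are exactly the permutation-invariant
$n$-qubit codes of distance at least two \cite[App.~B]{KT}. The linear program
bounds their asymptotic density by $1/2$, and Okada constructed codes of density
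$1/3$ \cite{Okada}. The latter value is the correct one, and it can be proved by
computing a $3\times3$ determinant. Theorem~\ref{thm:qubit} shows that a
sum-of-squares proof of \emph{any} constant below $1/2$ nevertheless needs
invariants of degree $\Omega(\sqrt n)$.

\section{Higher-Order Enumerators}

Inner products are conjugate-linear in the first argument. We write
$\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt
norm. An \emph{error space} on $V$ is a nonzero real vector space $\Err$ of
traceless Hermitian operators. A code with projector $P$ detects $\Err$ if
$PEP=c(E)P$ for some real linear functional $c$ on $\Err$. Let $K(V)$ be the
largest dimension of such a code. When $V$ is an irreducible representation of
$\SU(q)$ or $\Sp(r)$, the space $\Err$ is always the Hermitian part of the
adjoint isotypic component of $\Lin(V)$.

\subsection{Pseudo-codes}

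Regard $P$ as a Hermitian matrix of $N^2$ real indeterminates. Given $K$, $c$
and $k\ge1$, write $f\equiv0$ if the polynomial $f$ is a sum of multiples, each
of degree at most $2k$, of the entries of
\begin{equation}\label{eq:axioms}
P^2-P,\qquad \Tr P-K,\qquad PEP-c(E)P\quad(E\in\Err).
\end{equation}

\begin{definition}
A \emph{pseudo-code} of dimension $K\ge1$ and order $k$ consists of a
functional $c$ and a linear functional $\pE$ on complex polynomials of degree
at most $2k$, such that
\[
\pE\,1=1,\qquad \pE|f|^2\ge0\ \text{ if }\deg f\le k,\qquad
\pE f=0\ \text{ if }f\equiv0 .
\]
It is \emph{pure} if $c=0$. Let $K_k(V)$ be the largest integer $K$ for which a
pseudo-code of order $k$ exists.
\end{definition}

For fixed $K$ and $c$ this is an SDP. Eliminating $c$ by means of the equations
$K\,PEP=\Tr(PE)P$ gives a weaker relaxation, so our lower bounds apply to that
version as well. A pure pseudo-code may be averaged over $G$. It is then
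determined by its values on the $G$-invariant polynomials, which are the
enumerators of degree at most $2k$.

Since $P\equiv P^2$ and $I-P\equiv(I-P)^2$, the mean $\bar P=\pE P$ satisfies
\begin{equation}\label{eq:mean}
0\preceq\bar P\preceq I,\qquad \Tr\bar P=K,\qquad \Tr(\bar PE)=Kc(E).
\end{equation}

\subsection{Recovery of the MacWilliams program}

\begin{proposition}\label{prop:hierarchy}
The sequence $K_k(V)$ is nonincreasing and equals $K(V)$ for large $k$. In the
equivariant setting, a pseudo-code of order two gives a feasible point of the
SDP of \cite[Sec.~III]{KT} with the same $K$ and the same detected sectors.
\end{proposition}

\begin{proof}
Evaluation at a code projector is a pseudo-code of every order. If no code of
dimension $K$ exists, the equations with $c$ eliminated have no real solution.
The real Nullstellensatz then writes $-1$ as a sum of squares modulo these
equations, which excludes pseudo-codes of large order.

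For the second statement, apply $\pE$ to the matrix enumerators $A_\xi(P)$ and
$B_\xi(P)$ of \cite{KT}. The MacWilliams identity is a polynomial identity in
$P$. The normalization and detection equalities follow from \eqref{eq:axioms}.
For each vector $v$ there are operators $U_i$ with
$v^\dagger A_\xi v=\sum_i|\Tr(PU_i)|^2$ and
$v^\dagger B_\xi v=\sum_i\Tr(PU_i^\dagger PU_i)$. Thus
\[
v^\dagger(KB_\xi-A_\xi)v\equiv
K\sum_i\bigl\|PU_iP-K^{-1}\Tr(PU_i)P\bigr\|_2^2,
\]
and $0\preceq\pE A_\xi\preceq K\,\pE B_\xi$ follows.
\end{proof}

Order two also contains the shadow-type inequalities
$\Tr[\Pi(P\otimes P)]\equiv\|\Pi(P\otimes P)\|_2^2\ge0$, for every projector
$\Pi$ on $V\otimes V$.

\section{Lifting Approximate Codes to Pseudo-Codes}

Throughout this section $m=\dim\Err$, and $\Err$ is \emph{$\sigma$-flat} for
some $\sigma>0$, meaning that
\begin{equation}\label{eq:flat}
\Tr E^2\ge\sigma N\|E\|^2\qquad\text{for all }E\in\Err .
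\end{equation}
Two subspaces or vectors are \emph{decoupled} if they are orthogonal and every
$E\in\Err$ has zero matrix elements between them.

\begin{definition}
An \emph{$(\varepsilon,D)$-block code} is a family of subspaces
$\C_\beta\subseteq V_\beta\subseteq V$ such that
\begin{enumerate}
\item the $V_\beta$ are pairwise decoupled, $\dim V_\beta\le D$, and
$\sum_\beta\dim V_\beta\ge(1-\sigma/8)N$;
\item the compression of each $E\in\Err$ to each $\C_\beta$ has norm at most
$\varepsilon\|E\|$.
\end{enumerate}
Its dimension is $\sum_\beta\dim\C_\beta$.
\end{definition}

We give $\Err$ the inner product $\Tr(EE')/N$, fix an orthonormal basis
$E_1,\dots,E_m$, and put $\gamma=\sqrt\sigma/8$.

\subsection{Reserve vectors}

\begin{lemma}\label{lem:reserve}
For $0<\eta<1$ there is $\eta_1=\eta_1(m,\sigma,\eta)\in(0,1)$ with the
following property. For every block code with $D\le\eta_1N$ there are an integer
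$b\ge\eta_1N$ and pairwise decoupled unit vectors $e_{a,s,i}$, indexed by
$1\le a\le m$, $s=\pm$ and $1\le i\le b$, such that
\begin{equation}\label{eq:reserve}
\ip{e_{a,s,i},E_{a'}e_{a,s,i}}=s\gamma\,\delta_{aa'} .
\end{equation}
They all lie in a sum of blocks $V_\beta$ of total dimension at most $\eta N$.
\end{lemma}

\begin{proof}
The eigenvalues of a unit vector $E\in\Err$ have mean zero, mean square one and
modulus at most $\sigma^{-1/2}$. Their positive parts therefore have mean at
least $\sqrt\sigma/2$, so at least $\sigma N/4$ eigenvalues are at least
$2\gamma$. By interlacing, the compression of $E$ to $\bigoplus V_\beta$ has at
least $\sigma N/8$ such eigenvalues. This compression is block diagonal.

Fix a finite $\sigma/8$-net $\mathcal U$ of the unit sphere of $\Err$, and put
$\eta'=\eta/(2|\mathcal U|)$. For $E\in\mathcal U$, list the blocks in
decreasing order of their proportion of eigenvalues at least $2\gamma$. Take an
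initial segment of total dimension between $\eta'N$ and $\eta'N+D$. It contains
a subspace $R_E$ of dimension at least $\sigma\eta'N/8$ on which
$\ip{v,Ev}\ge2\gamma\|v\|^2$. If $\eta_1\le\eta'$, the blocks used for all
$E\in\mathcal U$ have total dimension at most $\eta N$.

Let $b=\lceil\eta_1N\rceil$. Choose $2mb$ unit vectors in each $R_E$, all
pairwise decoupled. Each choice imposes $m+1$ linear conditions on the later
ones, so this is possible when $\eta_1$ is small. Arrange these vectors in $2mb$
groups $(v_E)_{E\in\mathcal U}$.

If $E'$ is a unit vector and $E$ is its nearest point in $\mathcal U$, then
$\|E-E'\|\le\gamma$, and so $\ip{v_E,E'v_E}\ge\gamma$. The convex hull of the
functionals $E'\mapsto\ip{v_E,E'v_E}$ therefore contains the ball of radius
$\gamma$. The convex combination with weights $w_E$ is realized by the unit
vector $\sum_E\sqrt{w_E}\,v_E$. Each group thus supplies one of the required
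vectors.
\end{proof}

\subsection{The pigeonhole functional}\label{sec:pigeon}

Consider a finite set of \emph{pigeons}, divided into classes $\kappa$. Each
class has its own $b$ \emph{holes} and may contain more than $b$ pigeons. An
assignment $h$ gives each pigeon a hole of its class. A \emph{collision} is a
pair of pigeons in the same hole.

If $\varphi(h)$ depends only on a set $T$ of at most $b$ pigeons, let
$\pE_h\varphi$ be its average over the collision-free assignments of $T$. This
value does not change when $T$ is enlarged to another set of at most $b$
pigeons. Applying it to each term of the Efron--Stein decomposition therefore
defines a linear functional on the span of all such functions.

A \emph{placement} $\omega$ is a collision-free assignment of a set
$T(\omega)$ of pigeons. A function of the holes of $T$ is \emph{harmonic on
$T$} if it vanishes at collisions and its sum over the hole of any one pigeon of
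$T$ is zero. Two placements are \emph{compatible} if they occupy the same holes
and agree on their common pigeons. For such a pair, let $r_\kappa$ be the number
of occupied holes of class $\kappa$, and let $s_\kappa$ be the number of pigeons
of that class in $T(\omega)\setminus T(\omega')$. With
$(b)_j=b(b-1)\cdots(b-j+1)$, define
\[
\Gamma_b(\omega,\omega')=\prod_\kappa
\frac{(-1)^{s_\kappa}}{(b)_{r_\kappa+s_\kappa}},
\qquad
\Gamma^*(\omega,\omega')=2^{|T(\omega)\triangle T(\omega')|}\,
\Gamma_b(\omega,\omega').
\]
Both kernels are zero on incompatible pairs.

\begin{lemma}\label{lem:pigeon}
Let $b\ge9b'$, and consider sets and placements of at most $b'/2$ pigeons.
\begin{enumerate}
\item Away from collisions, every function of the holes of $T$ is a sum of
harmonic functions on subsets of $T$.
\item If $\varphi$ and $\varphi'$ are harmonic on $T$ and $T'$, then
\[
\pE_h(\bar\varphi\varphi')=\sum_{T(\omega)=T,\ T(\omega')=T'}
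\Gamma_b(\omega,\omega')\,\overline{\varphi(\omega)}\,\varphi'(\omega').
\]
\item Fix a set containing at most $b'$ pigeons of each class. Then $\Gamma^*$
is positive semidefinite on placements of pigeons from that set.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) On collision-free assignments, the harmonic functions are the orthogonal
complement of the functions that omit at least one pigeon. Use induction on
$|T|$.

(2) Collisions inside $T$ or $T'$ are excluded by the supports of $\varphi$ and
$\varphi'$. The remaining collisions are excluded by the factor
$\prod(1-\one[h(\pi)=h(\pi')])$, taken over $\pi\in T\setminus T'$ and
$\pi'\in T'\setminus T$. Expand this factor and sum $\bar\varphi\varphi'$
against it over all assignments of $T\cup T'$.

A term in which a pigeon occurs twice forces a collision inside $T$ or $T'$, so
it vanishes. A term that omits a pigeon of $T\triangle T'$ vanishes on summing
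over the hole of that pigeon. The surviving terms are perfect matchings of
$T\setminus T'$ with $T'\setminus T$, with sign $\prod_\kappa(-1)^{s_\kappa}$.
Such a matching, together with an assignment that respects it and has no
collision inside $T$ or $T'$, is the same as a compatible pair. Finally,
$T\cup T'$ has $\prod_\kappa(b)_{r_\kappa+s_\kappa}$ collision-free assignments.

(3) The kernel is a direct sum over sets of occupied holes and a tensor product
over classes. We may therefore fix one class and $r$ occupied holes. A placement
is then a tuple $(\pi_1,\dots,\pi_r)$ of distinct pigeons. Let $h'$ be a
uniformly random injection of the permitted pigeons into $\{1,\dots,b'\}$, and
put
\[
\psi_\omega=2^{-r/2}\prod_{i=1}^r
\bigl(\one[h'(\pi_i)=2i-1]-\one[h'(\pi_i)=2i]\bigr).
\]
Then $\EE\,\psi_\omega\psi_{\omega'}$ is $(-1)^s/(b')_{r+s}$ for compatible
pairs and zero otherwise. Hence $\Gamma^*$ is the entrywise product of this Gram
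matrix with the kernel
\[
v_s=4^s\,(b')_{r+s}/(b)_{r+s},\qquad s=|T(\omega)\setminus T(\omega')| .
\]
By the Schur product theorem, it suffices to show that this last kernel is
positive semidefinite.

For $s+j\le r$ put $u(s,j)=\sum_i(-1)^i\binom ji v_{s+i}$. Binomial inversion
gives $v_s=\sum_j u(r-j,j)\binom{r-s}{j}$. The kernel $\binom{r-s}{j}$ counts
the $j$-subsets common to $T(\omega)$ and $T(\omega')$, so it is a Gram matrix.
It remains to prove $u\ge0$.

Taking differences in $(b-r-s)v_{s+1}=4(b'-r-s)v_s$ gives, for $s+j<r$,
\[
(b-r-s-j)\,u(s+1,j)=4(b'-r-s)\,u(s,j)+3j\,u(s+1,j-1).
\]
We use induction on $s+j$, with the hypothesis that $u(s,j)\ge0$ and, for
$j\ge1$, that $u(s,j)\ge u(s+1,j-1)$. The recurrence gives
\[
0\le u(s+1,j)\le\frac{4b'}{b-2r}\,u(s,j)\le\tfrac12u(s,j).
\]
Therefore $u(s,j+1)=u(s,j)-u(s+1,j)\ge u(s+1,j)\ge0$, which is the hypothesis at
the next level.
\end{proof}

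\subsection{Random amplitudes}

The factor $2^{|T\triangle T'|}$ in $\Gamma^*$ leaves room to damp the inner
products of the amplitudes. The next lemma uses this room to show that, for most
of the weight, the holes of a pair of pigeons play no role. The square root
enters here.

For $T\subseteq\{+,-\}$, let $\mathcal F_T$ be the space of polynomials in
$x_+,x_-$ of degree at most $4k$ that are divisible by $\prod_{s\in T}x_s$. Let
$\mathcal F=\bigoplus_T\mathcal F_T$ be their external direct sum. A finitely
supported measure $\mu$ on $\mathbb R^2$ defines the form
\[
Q(f,f')=\sum_{T,T'}2^{-|T\triangle T'|}\int\overline{f_T}\,f'_{T'}\,d\mu
\qquad(f,f'\in\mathcal F).
\]

\begin{lemma}\label{lem:amplitude}
Let $0<p<1$ and $0\le\alpha_\pm\le p/(512k^2)$, with $\alpha_+\alpha_-=0$. There
are a nonzero finitely supported measure $\mu$ on the curve
\[
x_+^2=t+\alpha_+,\qquad x_-^2=t+\alpha_-,\qquad t\ge0,
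\]
and positive semidefinite forms $q^0,q^1$ with $Q=q^0+q^1$, such that
\begin{enumerate}
\item $q^0(f,f')$ depends only on $f_\emptyset$ and $f'_\emptyset$;
\item $q^1\succeq p^2Q$;
\item $q^1(f,f)\le2p\,Q(f,f)$ whenever $f\in\mathcal F_\emptyset$ agrees on the
curve with a multiple of $(1+at)^k$, where $0\le a\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $d=2k$ and $\alpha=\max\alpha_\pm$. We first find a finitely supported
measure $\nu$ on $t\ge0$ such that
\begin{equation}\label{eq:markov}
\int(1+2t)^{2d}\,d\nu=p,\qquad
|y(0)|^2\le\frac p{16}\int|y|^2\,d\nu
\quad\text{if }\deg y\le d\text{ and }y(-\alpha)=0 .
\end{equation}
Set $u=2t/(1+2t)$. Then $y(t)=(1+2t)^d\,\tilde y(u)$, where $\tilde y$ has
degree at most $d$ and vanishes at a fixed point $u_0$ with $|u_0|\le4\alpha$.
By Markov's inequality, differentiation has norm at most $4d^2$ on such
polynomials in $C[0,\frac12]$. Taylor expansion at zero gives
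\[
|\tilde y(0)|\le\bigl(e^{16d^2\alpha}-1\bigr)\max_{[0,1/2]}|\tilde y|
\le\frac p4\max_{[0,1/2]}|\tilde y| .
\]
By the Hahn--Banach and Carath\'eodory theorems, there is a finitely supported
probability measure $\nu_0$ on $[0,\frac12]$ with
$|\tilde y(0)|\le\frac p4\int|\tilde y|\,d\nu_0$ for all these $\tilde y$.
Return to the variable $t$ and put $\nu=p(1+2t)^{-2d}\nu_0$. Cauchy--Schwarz now
gives \eqref{eq:markov}.

Define $\mu$ by giving $t$ the measure $\delta_0+\nu$ and giving $x_+,x_-$
independent uniform signs. Write $Q=Q_\delta+Q_\nu$ accordingly. Let $\ell(f_T)$
be the average of $f_T$ over the signs at $t=0$. If $s\in T$, the sign average
of $f_T$ is a polynomial in $t$ of degree at most $d$ that is divisible by
$t+\alpha_s$. Hence $|\ell(f_T)|^2\le\frac p{16}\|f_T\|_\nu^2$ for
$T\ne\emptyset$, where $\|\cdot\|_\nu$ is the $L^2$ norm for the $\nu$ part of
$\mu$.

The matrix $2^{-|T\triangle T'|}$ has least eigenvalue $1/4$ and is the Gram
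matrix of some unit vectors $w_T$. Thus
$Q_\nu(f,f)\ge\frac14\sum_T\|f_T\|_\nu^2$, and by convexity
$Q_\delta(f,f)\ge\|\sum_T\ell(f_T)w_T\|^2$. It follows that
\[
|\ell(f_\emptyset)|\le\sqrt{Q_\delta(f,f)}+\sum_{T\ne\emptyset}|\ell(f_T)|
\le\sqrt{Q_\delta(f,f)}+\sqrt{p\,Q_\nu(f,f)}\le\sqrt{(1+p)Q(f,f)} .
\]
Put $q^0(f,f')=(1-p)\overline{\ell(f_\emptyset)}\ell(f'_\emptyset)$ and
$q^1=Q-q^0$. This gives (1) and (2). For $f=(1+at)^k$ we have $\ell(f)=1$ and
$1\le Q(f,f)\le1+p$, which gives (3).
\end{proof}

\subsection{Discarding large patterns}

\begin{lemma}\label{lem:sparse}
Let $H$ be a random subset of a finite set that contains each element $\beta$
independently with probability $\vartheta_\beta\in(0,\frac12]$. Put
$\Lambda=\sum\vartheta_\beta$. Let $y(H)$ be a real polynomial of degree at most
$d$ in the membership indicators. If $y(H)\ge0$ whenever $|H|\le d+22\Lambda$,
then $\EE\,y\ge0$.
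\end{lemma}

\begin{proof}
M\"obius inversion gives
\[
y(H)=\sum_{\substack{H'\subseteq U\subseteq H\\|U|\le d}}(-1)^{|U\setminus H'|}y(H')
\ \ge\ -\sum_{\substack{H'\subseteq H\\|H'|\le d}}2^{|H\setminus H'|}\,y(H').
\]
Also $\Pr(H)\le\Pr(H')\prod_{\beta\in H\setminus H'}2\vartheta_\beta$. The sets
with $|H|>d+22\Lambda$ therefore contribute at least
\[
-\sum_{|H'|\le d}\Pr(H')\,y(H')\sum_{j>22\Lambda}\frac{(4\Lambda)^j}{j!}
\]
to $\EE\,y$. The inner sum is at most one, because its terms are at most
$(4e\Lambda/j)^j\le2^{-j}$. The sets of size at most $d$ make up for this
contribution, and all other sets contribute nonnegatively.
\end{proof}

\subsection{The lifting theorem}

\begin{theorem}[Lifting]\label{thm:lift}
For every $m$, $\sigma>0$ and $0<\eta<1$ there is $c_0>0$ with the following
property. Suppose that an $m$-dimensional $\sigma$-flat error space admits an
$(\varepsilon,D)$-block code of dimension $K_0$. Then it admits a pure
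pseudo-code of dimension $K$ and order $k$ for all integers
\[
1\le K\le K_0-\eta N,\qquad 1\le k\le c_0\min\{\varepsilon^{-1/2},\,N/D\}.
\]
\end{theorem}

\begin{proof}
\emph{Parameters.} Take $\eta_1$ from Lemma~\ref{lem:reserve} and require
$c_0\le\eta_1$. Discard the blocks that contain the reserve vectors, and shrink
the remaining $\C_\beta$ to total dimension $K$. Omit those that are zero. Merge
pairs of dimension at most $D/2$ until the number $M$ of subspaces $\C_\beta$
satisfies $MD\le3N$.

Put $b'=\lfloor b/9\rfloor$, and define $p$ by $133m\sqrt p=\eta_1/20$. The
hypothesis on $k$ implies $N\ge1/c_0$. For sufficiently small $c_0$ we therefore
have
\begin{equation}\label{eq:parameters}
m(133\sqrt p\,N+2kD)\le b',\qquad 4k\le b',\qquad
8\varepsilon/\sigma\le p/(512k^2).
\end{equation}

\emph{The functional.} For each $\beta$ and $a$, choose an orthonormal
eigenbasis of the compression of $E_a$ to $\C_\beta$. Index all these
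eigenvectors by $g$, and write $\phi_g$ for the eigenvector and $z_g$ for its
eigenvalue. Block $\beta$ has $m\dim\C_\beta$ indices.

An index $g$ that comes from $E_a$ carries two pigeons $\pi=(g,\pm)$, of classes
$(a,\pm)$. The holes of class $(a,s)$ are the reserve vectors $e_{a,s,i}$, so
$h(\pi)$ is a vector in $V$. Put $\alpha_{g,\pm}=\max(\mp z_g,0)/\gamma$, which
is at most $8\varepsilon/\sigma$. Lemma~\ref{lem:amplitude} supplies a measure
$\mu_g$ for the amplitudes $x_{g,\pm}$, together with forms
$Q_g=q_g^0+q_g^1$. On the support of $\mu_g$,
\begin{equation}\label{eq:cancel}
z_g+\gamma\,(x_{g,+}^2-x_{g,-}^2)=0 .
\end{equation}
Let $\iota_\beta:\C_\beta\to V$ be the inclusion. With sums over the pigeons
$\pi=(g,s)$ of block $\beta$, define
\[
W_\beta=\iota_\beta+\sum_\pi x_\pi\,h(\pi)\,\phi_g^\dagger,\qquad
\Theta_\beta=I+\sum_\pi x_\pi^2\,\phi_g\phi_g^\dagger,\qquad
P(x,h)=\sum_\beta W_\beta\Theta_\beta^{-1}W_\beta^\dagger .
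\]
Put $\Delta_\beta=(\det\Theta_\beta)^k$, $\mu=\prod_g\mu_g$ and
$Z=\int\prod_\beta\Delta_\beta^2\,d\mu>0$. For $\deg f\le2k$ set
\begin{equation}\label{eq:functional}
\pE f=\frac1Z\int\pE_h\bigl[f(P(x,h))\bigr]\prod_\beta\Delta_\beta^2\,d\mu(x).
\end{equation}
This is defined because $f(P(x,h))$ is a sum of functions of at most $4k$
pigeons. Clearly $\pE\,1=1$.

\emph{The equations.} By decoupling, \eqref{eq:reserve} and \eqref{eq:cancel},
the operators
\[
W_\beta^\dagger W_{\beta'}-\delta_{\beta\beta'}\Theta_\beta
\qquad\text{and}\qquad W_\beta^\dagger E_aW_{\beta'}
\]
are sums of terms that each contain a collision indicator. The same is then true
of $P^2-P$, $\Tr P-K$ and $PE_aP$. The functional $\pE_h$ annihilates every
function of at most $4k$ pigeons that contains a collision indicator as a
factor. Hence $\pE f=0$ whenever $f\equiv0$ with $c=0$.

\emph{Expansion of a square.} Let $\deg f\le k$, and put
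$F=f(P(x,h))\prod_\beta\Delta_\beta$. Each index $g$ changes $\Theta_\beta$ by a
term of rank one. Hence $\det\Theta_\beta$ and the adjugate of $\Theta_\beta$
have degree at most two in $(x_{g,+},x_{g,-})$. It follows that $F$ is a sum of
terms $\varphi(h)\prod_\beta F_\beta(x)$ with the following properties.
\begin{itemize}
\item The function $\varphi$ depends on a set $T$ of at most $2k$ pigeons.
\item Each $F_\beta$ is a polynomial in the amplitudes of block $\beta$. It has
degree at most $4k$ in each pair $(x_{g,+},x_{g,-})$, and it is divisible by
$x_\pi$ for every $\pi\in T$ in that block.
\item We have $F_\beta=\Delta_\beta$ outside a set of at most $k$ blocks, and
these blocks contain $T$.
\end{itemize}
These properties survive when $T$ is replaced by a subset. By
Lemma~\ref{lem:pigeon}(1), we may therefore take every $\varphi$ to be harmonic
without changing $\pE_h|F|^2$.

For a placement $\omega$, let $F_\omega$ be the sum of
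$\varphi(\omega)\prod_\beta F_\beta$ over the terms with $T=T(\omega)$. Regard
it as an element of $\bigotimes_g\mathcal F$, using at index $g$ the summand
labeled $\{s:(g,s)\in T(\omega)\}$. For a set $S$ of indices, put
$q^S=\bigotimes_{g\in S}q_g^1\otimes\bigotimes_{g\notin S}q_g^0$. The powers of
two in $\Gamma^*$ and $\bigotimes_gQ_g$ cancel, so Lemma~\ref{lem:pigeon}(2)
gives
\begin{equation}\label{eq:patterns}
Z\,\pE|f|^2=\sum_{\omega,\omega'}\Gamma^*(\omega,\omega')
\Bigl(\bigotimes_gQ_g\Bigr)(F_\omega,F_{\omega'})=\sum_SX_S,\qquad
X_S=\sum_{\omega,\omega'}\Gamma^*(\omega,\omega')\,q^S(F_\omega,F_{\omega'}).
\end{equation}
By Lemma~\ref{lem:amplitude}(1), a placement contributes to $X_S$ only if the
indices of all its pigeons lie in $S$. Lemma~\ref{lem:pigeon}(3) and the Schur
product theorem now give
\begin{equation}\label{eq:small}
X_S\ge0\qquad\text{whenever }|S|\le b' .
\end{equation}

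\emph{Positivity.} Write $S_\beta$ for the part of $S$ in block $\beta$. The
numbers
\[
\mathrm{Pr}_\beta(S_\beta)=q^{S_\beta}(\Delta_\beta,\Delta_\beta)\Big/
\int\Delta_\beta^2\prod_{g\in\beta}d\mu_g
\]
form a probability distribution. Fix all amplitudes except those of $g$. Then
$\Theta_\beta=\Theta+2t_g\phi_g\phi_g^\dagger$ with $\Theta\succeq I$, so
$\Delta_\beta$ is a multiple of $(1+at_g)^k$ with $0\le a\le2$. Integrating
Lemma~\ref{lem:amplitude}(3) over the other amplitudes gives
$\mathrm{Pr}_\beta(g\in S_\beta)\le2p$.

Call $\beta$ \emph{heavy} if $|S_\beta|>\sqrt p\,m\dim\C_\beta$. The probability
$\vartheta_\beta$ of this event is at most $2\sqrt p\le\frac12$, by the bound on
the mean of $|S_\beta|$. It is positive by Lemma~\ref{lem:amplitude}(2).

The quantity $X_S/Z$ is a sum of terms
$\psi\bigl((S_\beta)_{\beta\in U}\bigr)\prod_{\beta\notin U}\mathrm{Pr}_\beta(S_\beta)$
with $|U|\le2k$. Summing over all $S$ whose set of heavy blocks is $H$ therefore
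gives $\Pr(H)\,y(H)$. Here $H$ has the product distribution of
Lemma~\ref{lem:sparse}, and $y$ is real of degree at most $2k$. If
$|H|\le2k+22\sum\vartheta_\beta$, then each such $S$ satisfies
\[
|S|\le\sqrt p\,mN+(2k+44\sqrt p\,M)\,mD\le b'
\]
by \eqref{eq:parameters}, so $y(H)\ge0$ by \eqref{eq:small}.
Lemma~\ref{lem:sparse} and \eqref{eq:patterns} give $\pE|f|^2=\EE\,y\ge0$.
\end{proof}

Theorem~\ref{thm:lift} gives feasibility for every $K$ in the stated range. The
barrier therefore cannot be avoided by applying the hierarchy to a subcode.

\section{The Order of an Inertia Bound}

We next bound the order at which the hierarchy can count eigenvalues. Let $F$ be
a Hermitian operator on $\CC^w\otimes V$ whose $w^2$ operator entries lie in the
complex span of $I$ and $\Err$. Extend $c$ linearly by $c(I)=1$, and apply it
entrywise to obtain a Hermitian $w\times w$ matrix $c(F)$.

\begin{lemma}[Inertia bound]\label{lem:inertia}
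Suppose that $F\preceq\Pi-\delta(I-\Pi)$, where $\Pi$ is a projector of rank
$N_+$ and $0<\delta\le1$. Suppose also that $c(F)$ is positive semidefinite on a
subspace of dimension $w'$. Then a code with scalars $c$ satisfies
$w'K\le N_+$. A pseudo-code with scalars $c$ and order $k\ge2l+1$ satisfies
\[
\bigl(1-4e^{-2l\sqrt\delta}\bigr)\,w'K\le N_+ .
\]
\end{lemma}

\begin{proof}
Let $R$ be the projector onto the given subspace. Put $Q=R\otimes P$,
$T=Q\Pi Q$ and $a=\delta/(1+\delta)$. The constant operator
\[
Y=\Pi-aI+\frac{Rc(F)R\otimes I-F}{1+\delta}
\]
is positive semidefinite, and
\begin{equation}\label{eq:localize}
T-aQ\equiv QYQ,\qquad Q-T\equiv Q(I-\Pi)Q .
\end{equation}
Let $\chi$ be the Chebyshev polynomial of degree $l$ for the interval $[a,1]$,
normalized by $\chi(0)=1$. On that interval,
$\chi^2\le4e^{-4l\sqrt a}\le\tau:=4e^{-2l\sqrt\delta}$. By the Markov--Luk\'acs
theorem,
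\[
\tau-\chi(x)^2=(x-a)\,\Sigma_1(x)+(1-x)\,\Sigma_2(x),
\]
where $\Sigma_1,\Sigma_2$ are sums of squares of real polynomials of degree at
most $l$. By \eqref{eq:localize}, $\Tr[Q(\tau-\chi(T)^2)]$ is then congruent to
a sum of squares of polynomials in $P$ of degree at most $2l+1$. Hence
\[
\pE\Tr\bigl[Q(I-\chi(T)^2)\bigr]\ge(1-\tau)\,w'K .
\]
The polynomial $1-\chi^2$ has no constant term, and
$\Tr(QT^i)\equiv\Tr(\Pi Q\Pi)^i$ for $i\ge1$. The trace on the left is therefore
congruent to $N_+-\|\Pi\,\chi(\Pi Q\Pi)\|_2^2$, on which $\pE$ is at most $N_+$.
For an actual code, let $l\to\infty$.
\end{proof}

\section{Symmetric Powers: The Sharp Threshold}

Let $\Omega=\left(\begin{smallmatrix}0&I_r\\-I_r&0\end{smallmatrix}\right)$, and
let $\Sp(r)$ be the group of unitary matrices $g$ with
$g^{\mathsf T}\Omega g=\Omega$. Thus $\Sp(1)=\SU(2)$. Write
$X^\flat=\Omega X^{\mathsf T}\Omega^{\mathsf T}$.

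The representation $V=\Sym^n(\CC^{2r})$ is irreducible. For an irreducible
representation of a simple group, the multiplicity of the adjoint in $\Lin(V)$
is the number of nonzero Dynkin labels of $V$ \cite{KW}. Here that number is
one. In terms of creation and annihilation operators,
\[
\Err=\Bigl\{E_X=\sum_{i,j}X_{ij}a_i^\dagger a_j\ :\ X=X^\dagger=-X^\flat\Bigr\}.
\]
We have $\|E_X\|=n\|X\|$ and
$\Tr E_X^2=N\frac{n(n+2r)}{2r(2r+1)}\Tr X^2$. Hence $\Err$ is $\sigma$-flat with
$\sigma=1/(2r(2r+1))$.

\subsection{Approximate codes from reflected cubes}

\begin{proposition}\label{prop:cubes}
Fix $r\ge1$ and $\eta>0$. For large $n$, the space $\Sym^n(\CC^{2r})$ contains an
$(\varepsilon,D)$-block code of dimension at least $(\frac12-\eta)N$, with
$\varepsilon=O(1/n)$ and $D=O(1)$.
\end{proposition}

\begin{proof}
Label the occupation basis $|\nu\rangle$ by its first $2r-1$ coordinates. Pack
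this lattice periodically with cubes of side $L$, separated by gaps of width
one. An error changes each coordinate by at most one, so distinct cubes are
decoupled. Keep the cubes on which $\min_i\nu_i\ge\theta n$ and
$\nu_1\ge\nu_{r+1}+2$.

Let $U$ be the action of $\Omega\in\Sp(r)$ on $V$. It exchanges $\nu_i$ with
$\nu_{r+i}$, up to a sign on the basis vector, and
$UE_XU^\dagger=-E_X^{\mathsf T}$. An error changes $\nu_1-\nu_{r+1}$ by at most
two. The retained cubes and their images under $U^\dagger$ are therefore
pairwise decoupled. For a retained cube $B$, let $V_B$ be the span of $B$ and
its image. As $n\to\infty$, the fraction of $V$ covered by these blocks tends to
$\bigl((1-2r\theta)L/(L+1)\bigr)^{2r-1}$. Fix $L$ and $\theta$ so that this
exceeds $1-\min(\eta,\sigma/8)$.

Let $\nu\mapsto\nu^*$ be the reflection through the center of $B$. Let $\C_B$ be
spanned by the orthonormal vectors
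$\psi_\nu=(|\nu\rangle+U^\dagger|\nu^*\rangle)/\sqrt2$ for $\nu\in B$. Then
\[
\ip{\psi_\nu,E_X\psi_{\nu'}}
=\tfrac12\bigl(\langle\nu|E_X|\nu'\rangle-\langle\nu'^*|E_X|\nu^*\rangle\bigr).
\]
The entries of $E_X$ are $\sum_iX_{ii}\nu_i$ on the diagonal and
$X_{ij}\sqrt{(\nu_i+1)\nu_j}$ for the step from $\nu$ to $\nu+e_i-e_j$. Each of
these expressions varies by $O(\|X\|)$ on $B$. Since $\nu'^*-\nu^*=\nu-\nu'$,
the displayed difference is $O(\|X\|)=O(\|E_X\|/n)$. The block has bounded
dimension, so the norm of the compression obeys the same estimate.
\end{proof}

\subsection{Permutation-invariant qubit codes}

\begin{theorem}[Sharp threshold for qubits]\label{thm:qubit}
Let $G=\SU(2)$ and $V=\Sym^n(\CC^2)$, with $n\ge1$. For every $\eta>0$ there are
$c_0,C_0>0$, independent of $n$, such that
\begin{enumerate}
\item pure pseudo-codes of order $k$ exist in every dimension
$1\le K\le(\frac12-\eta)N$ when $1\le k\le c_0\sqrt n$;
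\item $K_k(V)\le(1+\eta)(n+3)/3$ when $k\ge C_0\sqrt n$.
\end{enumerate}
Moreover $K(V)\le(n+3)/3$.
\end{theorem}

\begin{proof}
Part (1) follows from Proposition~\ref{prop:cubes} and Theorem~\ref{thm:lift}.

For the upper bounds we may assume $K\ge N/3$. Let $J_a$ and $S_a$ be the spin
matrices for spin $j=n/2$ and spin one. After a rotation, $c(J_x)=c(J_y)=0$ and
$c(J_z)=u\ge0$. By \eqref{eq:mean}, $Ku$ is at most the sum of the $K$ largest
eigenvalues of $J_z$. Hence $u\le j-(K-1)/2$. The operator
\[
F_0=\sum_aS_a\otimes J_a-u\,S_z\otimes I
\]
has $c(F_0)=0$ and norm at most $j+1+u\le N$. It preserves the total weight $M$.
For $|M|\le j$ its block is
\[
\begin{pmatrix}M-1-u&\rho_-&0\\ \rho_-&0&\rho_+\\0&\rho_+&u-M-1\end{pmatrix},
\qquad 2\rho_\pm^2=j(j+1)-M(M\pm1).
\]
When $M=\pm j$, one basis vector is absent. The displayed matrix is then the
true block together with one extra diagonal entry in $[-N,0)$.

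The trace is $-2$, and the determinant is
\[
j(j+1)-uM\ge j(K+1)/2\ge N^2/24 .
\]
Each block therefore has exactly one positive eigenvalue. All eigenvalues have
modulus at most $N$, so the negative ones are at most $-1/24$. The two remaining
blocks, $M=\pm(j+1)$, are the nonnegative scalars $j\mp u$. Apply
Lemma~\ref{lem:inertia} to $F_0/N$, with $\Pi$ its nonnegative spectral
projector, $w'=3$, $N_+=N+2$ and $\delta=1/(24N)$.
\end{proof}

\subsection{An unbounded gap}

\begin{theorem}[Sharp threshold for symplectic groups]\label{thm:symplectic}
Let $G=\Sp(r)$ with $r\ge3$, and let $V=\Sym^n(\CC^{2r})$ with $n\ge1$. Put
$N_+=N(n+2r)/(n+1)$. For every $\eta>0$ there are $c_0,C_0>0$, independent of
$n$, such that
\begin{enumerate}
\item pure pseudo-codes of order $k$ exist in every dimension
$1\le K\le(\frac12-\eta)N$ when $1\le k\le c_0\sqrt n$;
\item $K_k(V)\le(1+\eta)N_+/r$ when $k\ge C_0\sqrt n$.
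\end{enumerate}
Moreover $K(V)\le N_+/r$.
\end{theorem}

\begin{proof}
Part (1) again follows from Proposition~\ref{prop:cubes} and
Theorem~\ref{thm:lift}.

Let $A=\sum_{i,j}|i\rangle\langle j|\otimes a_j^\dagger a_i$. This is the sum of
the transpositions of one extra particle with the other $n$. Thus
$A=n\Pi-(I-\Pi)$, where $\Pi$ projects onto $\Sym^{n+1}(\CC^{2r})$ and has rank
$N_+$. Let $\flat$ act on the first tensor factor. Then $A^\flat$ is unitarily
equivalent to $\sum_{i,j}|i\rangle\langle j|\otimes a_i^\dagger a_j\succeq0$.

The operator $F=(A-A^\flat)/n$ therefore satisfies $F\preceq\Pi-(I-\Pi)/n$. Its
entries have the form $E_{X-X^\flat}/n$, so they lie in the complex span of
$\Err$. Since $c(F)^\flat=-c(F)$, the spectrum of $c(F)$ is symmetric about
zero. Lemma~\ref{lem:inertia} applies with $w'=r$ and $\delta=1/n$.
\end{proof}

\section{Examples with Multiplicity: Regular Highest Weights}\label{sec:regular}

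Let $G$ be $\SU(q)$ or $\Sp(r)$, with diagonal maximal torus $T$. Fix a dominant
integral weight $\lambda$ that is \emph{regular}, meaning that all its Dynkin
labels are positive. Let $V=V_{n\lambda}$. The adjoint multiplicity in $\Lin(V)$
now equals the rank of $G$.

\subsection{Coherent states and the adjoint isotypic component}

Let $v\in V$ be a unit highest-weight vector. For $x=gT$ in the flag manifold
$X=G/T$, write $|x\rangle\langle x|$ for the projector onto $gv$. All invariant
measures have mass one. Define the isometry $\iota:V\to L^2(G)$ by
$(\iota u)(g)=\sqrt N\ip{gv,u}$. For a function $f$ on $X$, put
\[
T_f=\iota^\dagger f\iota=N\int f(x)\,|x\rangle\langle x|\,dx .
\]
We use the standard fact that the tensor product of a lowest-weight vector and a
highest-weight vector generates the tensor product of the two irreducible
representations. In particular, the equivariant map $f\mapsto T_f$ is onto
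$\Lin(V)$.

Let $\mathcal A$ be the real span of the functions
$gT\mapsto\ip{Y,\mathrm{Ad}_gH}$, for $Y\in\mathfrak g$ and $H\in\mathfrak t$.
By Frobenius reciprocity, its complex span is the adjoint isotypic component of
$L^2(X)$. Therefore $\Err=\{T_f:f\in\mathcal A\}$.

Let $(x,y)$ be a random pair with density $N|\langle x|y\rangle|^2$. Both
marginals are uniform. Since $\lambda$ is regular, the coherent projectors for
$n=1$ embed $X$ smoothly. Overlaps for general $n$ are $n$th powers, so
$|\langle x|y\rangle|^2\le e^{-an\,\mathrm{dist}(x,y)^2}$ for some $a>0$. Weyl's
dimension formula gives $N=O(n^{(\dim X)/2})$. Hence
\begin{equation}\label{eq:concentration}
\EE\,\mathrm{dist}(x,y)^2=O(1/n).
\end{equation}
For $f\in\mathcal A$ it follows that
\[
\Tr T_f^2/N=\EE f(x)f(y)=(1-O(1/n))\,\|f\|_{L^2}^2 .
\]
Also $\|T_f\|\le\|f\|_\infty$. Thus, for large $n$, the norms $\|T_f\|$ and
$\|f\|_{L^2}$ are uniformly equivalent, and $\Err$ is $\sigma$-flat with $m$ and
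$\sigma$ independent of $n$.

\subsection{Approximate codes from the Weyl group}

Let $w$ be a $q$-cycle in the Weyl group of $\SU(q)$, or the element $-1$ in the
Weyl group of $\Sp(r)$. Its order $\varrho$ is $q$ or $2$, respectively. Right
multiplication by $w$ preserves measure on $X$ and commutes with $G$. Since $w$
fixes no nonzero vector of $\mathfrak t$,
\begin{equation}\label{eq:weyl}
\sum_{i=0}^{\varrho-1}f(xw^i)=0\qquad(f\in\mathcal A,\ x\in X).
\end{equation}
This symmetry of $X$ does not act on $V$. The next proof constructs an
approximate action and takes its fixed vectors.

\begin{proposition}\label{prop:weyl}
Let $G=\SU(q)$ with $q\ge3$, or $G=\Sp(r)$ with $r\ge3$. Fix $\eta>0$. For large
$n$, the space $V_{n\lambda}$ contains an $(\varepsilon,D)$-block code of
dimension at least $(1/\varrho-\eta)N$, with $\varepsilon=O(n^{-1/2})$ and
$D=O(Nn^{-1/2})$.
\end{proposition}

\begin{proof}
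Fix a small $\tau>0$. The constants in $O(\tau)$ and $O(\tau N)$ below depend
only on $G$. The other implied constants may also depend on $\tau$ and
$\lambda$.

\emph{Cells.} Choose a circle $\mathbb T\subset T$ on which the roots take
integer values in $[-2,2]$, including the value one. For $\SU(q)$ take
$\mathrm{diag}(z,z^{-1},1,\dots,1)$. For $\Sp(r)$ put $z$ and $z^{-1}$ in
positions $1$ and $r+1$. The abelian group $\mathbb T\times\langle w\rangle$
acts faithfully on $X$, and hence freely on an open set of full measure. By
local triviality, finitely many disjoint relatively compact equivariant charts
\[
(0,1)^{\dim X-1}\times\mathbb T\times\langle w\rangle
\]
cover measure at least $1-\tau$.

Divide each continuous coordinate into $M$ equal parts. The resulting cells have
diameter $O(1/M)$. If $\zeta=e^{2\pi i/M}\in\mathbb T$, the group
$\langle\zeta\rangle\times\langle w\rangle$ permutes the cells freely. The
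points within distance $s$ of a cell boundary have measure $O(Ms)$. By
\eqref{eq:concentration}, the probability that $x$ and $y$ fail to lie in a
common cell is at most
\[
\tau+O(Ms)+O(1/(ns^2)).
\]
Take $s$ to be a large multiple of $n^{-1/2}$, and then take $M$ to be about a
small multiple of $\sqrt n$. This makes the probability at most $3\tau$. We also
arrange that $L+2$ divides $M$, where $L=\lceil1/\tau\rceil$.

\emph{A model space.} Put $\Pi_V=\iota\iota^\dagger$. For each cell $A$, let
$B_A=\one_A\Pi_V\one_A$. Then $0\preceq B_A\preceq I$,
$\Tr B_A=N\,\mathrm{vol}(A)$ and $\Tr B_A^2=N\Pr(x,y\in A)$. Therefore
$\sum_A\Tr(B_A-B_A^2)\le3\tau N$.

Let $H_A$ be the spectral subspace of $B_A$ for eigenvalues above $1/2$. Since
$\min(t,1-t)\le2t(1-t)$ on $[0,1]$,
\[
\sum_A\bigl|\dim H_A-N\,\mathrm{vol}(A)\bigr|\le6\tau N .
\]
Shrink these spaces compatibly with $\zeta$, so that their dimensions are
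constant on each orbit of cells. This loses $O(\tau N)$ dimensions. The space
$H=\bigoplus H_A$ then has dimension $(1+O(\tau))N$. The contraction
$S=\iota^\dagger|_H$ commutes with $\zeta$ and satisfies
$\Tr(I-S^\dagger S)\le6\tau N$.

Because the action on cells is free, there is a unitary $\hat w$ on $H$ of order
$\varrho$ that commutes with $\zeta$ and maps $H_A$ to $H_{Aw}$. Its fixed space
$H^w$ has dimension $(\dim H)/\varrho$. Choose points $x_A\in A$ equivariantly,
and let $\hat f$ act on $H_A$ as the scalar $f(x_A)$. By \eqref{eq:weyl}, the
compression of $\hat f$ to $H^w$ is zero for every $f\in\mathcal A$.

\emph{Transfer to $V$.} Let $f\in\mathcal A$ have unit norm. On $H$,
\[
T_fS-S\hat f=\iota^\dagger(f-\hat f)-\iota^\dagger f(I-\Pi_V).
\]
The first term has rank at most $N$ and norm $O(1/M)$. The squared
Hilbert--Schmidt norm of the second is at most
$\frac12\|[\Pi_V,f]\|_2^2=\frac N2\EE(f(x)-f(y))^2$. Thus
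$\|T_fS-S\hat f\|_2^2=O(N/n)$.

Obtain $U$ from $S$ by replacing each singular value $t$ with $\min(2t,1)$. Put
$R_f=T_fU-U\hat f$. We claim that $\|R_f\|_2\le2\|T_fS-S\hat f\|_2$. Indeed, we
have applied an odd $2$-Lipschitz function to
$\left(\begin{smallmatrix}0&S\\S^\dagger&0\end{smallmatrix}\right)$. In an
eigenbasis of that operator, the entries of its commutator with
$T_f\oplus\hat f$ are multiplied by divided differences of modulus at most two.

Let $H'$ be the spectral subspace where $S^\dagger S\ge1/4$. It has codimension
at most $8\tau N$, and $U^\dagger U=I$ on it. Let $Y=\sum_fR_f^\dagger R_f$,
summed over an orthonormal basis of $\mathcal A$. Then $\Tr Y=O(N/n)$, so $Y$ has
a spectral subspace $H''$ of codimension at most $\tau N$ on which it is
$O(1/n)$. The map $f\mapsto R_f$ is $\zeta$-equivariant, so $Y$ commutes with
$\zeta$.

The subspace $\C=U(H^w\cap H'\cap H'')$ is therefore $\zeta$-invariant and has
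dimension at least $(1/\varrho-O(\tau))N$. For unit vectors $u,u'$ in the
intersection,
\[
\ip{Uu,T_fUu'}=\ip{u,\hat fu'}+\ip{Uu,R_fu'}=O(n^{-1/2}).
\]

\emph{Blocks.} Label the eigenvalues of $\zeta$ by $\mathbb Z/M$. An error
changes the label by at most two. Divide the labels into windows of length $L$,
separated by gaps of length two. Let $V_\beta$ and $\C_\beta$ be the parts of
$UH'$ and $\C$ in window $\beta$. Distinct windows are decoupled.

All eigenvalues of $\zeta$ on $H$ have the same multiplicity, since $\zeta$
permutes the cells freely. Hence $\dim V_\beta=O(N/M)$, and the gaps cost
$O(\tau N)$ dimensions. Taking $\tau$ small compared with $\eta$ and $\sigma$
completes the proof.
\end{proof}

\subsection{Upper bounds}

\begin{proposition}\label{prop:upper}
Let $N_+=\dim V_{n\lambda+\omega_1}$, where $\omega_1$ is the highest weight of
the defining representation. For $\Sp(r)$ we have $K(V)\le N_+/r$. For $\SU(q)$
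with $q\ge2$ we have
\[
K_1(V)\le\frac{N_+}{q},\qquad K(V)\le\frac{qN_+-N}{q^2-1}.
\]
\end{proposition}

\begin{proof}
Put $z=ge_1$. By Schur's lemma,
$\Pi=N_+\int zz^\dagger\otimes|x\rangle\langle x|\,dg$ is the projector onto
$V_{n\lambda+\omega_1}$.

For $\Sp(r)$, the operator $\Pi^\flat$ is the same integral with $e_1$ replaced
by the lowest-weight vector $e_{r+1}$. It is positive definite, because
$e_{r+1}\otimes v$ generates $\CC^{2r}\otimes V$. The entries of
$F=\Pi-\Pi^\flat$ lie in the complex span of $\Err$, and $c(F)^\flat=-c(F)$.
Lemma~\ref{lem:inertia} applies with $w'=r$ and some $\delta>0$.

For $\SU(q)$, the entries of $\Pi$ itself lie in the span of $I$ and $\Err$. Put
$\rho=c(\Pi)$. By \eqref{eq:mean},
\[
\xi^\dagger\rho\,\xi=\frac{N_+}{K}\int|\ip{\xi,z}|^2\,\langle x|\bar P|x\rangle\,dg .
\]
For $\xi\ne0$ the integrand is a product of nonzero nonnegative analytic
functions, so $\rho$ is positive definite. The operator
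$R=\Pi(\rho^{-1}\otimes P)\Pi$ satisfies $R^2\equiv R$ and $\Tr R\equiv qK$.
Hence $0\le\pE\|\Pi-R\|_2^2=N_+-qK$.

Now let $\C$ be an actual code, and let $B$ be a $q\times q$ matrix with entries
in $\iota\C$. The Knill--Laflamme conditions give
\begin{equation}\label{eq:balance}
\int z^\dagger B\rho B^\dagger z\,dg
=\frac N{N_+}\sum_{i,j,k,l}\rho_{li}\rho_{jk}\ip{B_{lk},B_{ij}}
=\int z^\dagger B^\dagger\rho Bz\,dg .
\end{equation}
The entries of the row $z^\dagger B\rho$ are functions of the form
$\ip{g(e_1\otimes v),u}$. This row therefore lies in a fixed space of dimension
$qN_+$, which contains the $N$-dimensional space of rows $\alpha z^\dagger$ with
$\alpha\in\iota V$.

Suppose that $z^\dagger B\rho=\alpha z^\dagger$. The right integrand of
\eqref{eq:balance} minus the left is then
$\|\rho^{1/2}Bz-\alpha\rho^{-1/2}z\|^2$, so $(\rho B-\alpha I)z=0$ on $G$. Each
row of $\rho B-\alpha I$ thus defines a vector of $\overline{\CC^q}\otimes V$
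that is orthogonal to the orbit of $\bar e_1\otimes v$. This orbit spans,
because $\bar e_1$ has lowest weight. Therefore $B=\alpha\rho^{-1}$, and
$\alpha\in\iota\C$.

We have mapped a space of dimension $q^2K$ to a quotient of dimension $qN_+-N$,
with kernel of dimension at most $K$. This proves the last bound.
\end{proof}

\begin{theorem}[A barrier with multiplicities]\label{thm:regular}
Fix $G$, a regular dominant integral weight $\lambda$, and $\eta>0$. There is
$c_0>0$ such that the following holds for $V=V_{n\lambda}$ and
$1\le k\le c_0n^{1/4}$.
\begin{enumerate}
\item If $G=\SU(q)$ with $q\ge3$, pure pseudo-codes of order $k$ exist in every
dimension $1\le K\le(1/q-\eta)N$. As $n\to\infty$, we have
$K_k(V)\le(1/q+o(1))N$ and $K(V)\le(1/(q+1)+o(1))N$.
\item If $G=\Sp(r)$ with $r\ge3$, pure pseudo-codes of order $k$ exist in every
dimension $1\le K\le(1/2-\eta)N$. As $n\to\infty$, we have
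$K(V)\le(1/r+o(1))N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:weyl} with Theorem~\ref{thm:lift}. For the upper
bounds use Proposition~\ref{prop:upper}, noting that $N_+/N\to1$ by Weyl's
dimension formula.
\end{proof}

\subsection{Significance for the family $(n,n)$}

The $\SU(3)$ representation $(n,n)$ has dimension $N=(n+1)^3$. At $n=2$, the
quadratic certificate of \cite{KT} gives the exact optimum $K=5$. For large $n$,
Proposition~\ref{prop:hierarchy} and Theorem~\ref{thm:regular} show that the same
SDP is feasible up to $(\frac13-\eta)N$, while codes have dimension at most
$(\frac14+o(1))N$. The program remains feasible after adding every
sum-of-squares inequality of degree at most $2\lfloor c_0n^{1/4}\rfloor$. Exact
certificates along this family therefore need growing degree, or an argument
outside the hierarchy, such as a direct rank count.

Two questions remain. The exponent $1/4$ in Theorem~\ref{thm:regular} comes from
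the diameter $n^{-1/2}$ of the cells, and we do not know whether it can be raised
to $1/2$. Block codes with error $O(1/n)$ would suffice. Also,
Theorem~\ref{thm:lift} applies to any flat error space of bounded dimension, so
dense block codes of higher depth would give corresponding barriers at that
depth.

\end{document}
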